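# Stationarity in Expectation for Few-Shot Proximal Updates: A Doubly Exponential Rate and a Threshold at the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minibatch proximal update satisfies its optimality condition exactly on its $K$ training samples. Zhou et al. [1] show that it satisfies the population version in expectation, up to an error $O(1/K)$. We ask how small this error can be for any $K$-shot rule with bounded second moment. In dimension $d\ge K$ the answer is $\exp(-2^{K+O(\log\log K)})$. Shortly after $K$ passes $d$, it is exactly zero. More precisely, for $q>1$, a rule with zero error and uniform tails $O(t^{-q})$ exists if and only if $K\ge d+q-1$. The upper bounds need only Lipschitz losses, and the lower bounds hold for smooth convex linear models. Sec. A states these results and shows that the error can be removed while keeping the excess risk guarantee of the proximal update. Sec. B proves the upper bounds, and Sec. C proves the lower bounds.

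## A Theoretical Results

### A.1 The Stationarity Bias of an Adaptation Rule

Let $\ell(w,z)$ be differentiable and $G$-Lipschitz in $w\in\mathbb R^d$, and measurable in the sample $z$. A task $T$ is a distribution of samples, with finite risk $\mathcal L(w)=\mathbb E_{z\sim T}\ell(w,z)$. Given a prior hypothesis $w^*$ and $\lambda>0$, put
$$\Psi(w)=\mathcal L(w)+\frac\lambda2\|w-w^*\|^2 .$$
A *$K$-shot rule* maps $K$ i.i.d. samples $D_T=(z_1,\dots,z_K)$ to an integrable hypothesis $\widehat w$. It may be randomized, and it may know everything except $T$. Its *stationarity bias* is
$$b=\mathbb E\,\nabla\Psi(\widehat w)=\mathbb E\big[\nabla\mathcal L(\widehat w)+\lambda(\widehat w-w^*)\big].$$

The minibatch proximal update minimizes $\mathcal L_{D_T}(w)+\frac\lambda2\|w-w^*\|^2$, where $\mathcal L_{D_T}$ is the empirical risk. For $L$-smooth losses and $\lambda>L$, Lemma 6 of [1] and the first-order optimality condition give
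$$\|b\|\le \frac{4GL}{(\lambda-L)K}.$$
This estimate supplies the first term of the expected gradient bound in [1, Theorem 3].

The vector $b$ also has a direct meaning in meta learning. Meta-MinibatchProx [1] updates the prior using $\lambda(w^*-\widehat w)$, which needs no query set. First-order MAML [2] uses the gradient at $\widehat w$ on a fresh query sample. The means of these two directions differ by exactly $b$. This leads to our question.

*How small can the stationarity bias be with $K$ samples, and can it vanish on every task?*

### A.2 The Minimax Bias

The proximal update stays within distance $G/\lambda$ of the prior. We allow every rule that obeys a mean square version of this constraint on all problems in the class considered:
$$\mathbb E\|\widehat w-w^*\|^2\le 25\,G^2/\lambda^2. \tag{1}$$
Fix $G,L,\lambda>0$. Let $\mathsf B(K,d)$ be the infimum, over such rules, of the supremum of $\|b\|/G$ over all $G$-Lipschitz, $L$-smooth losses and all tasks. Write $r_d=\lceil\log_2(7+2\log_2d)\rceil$.

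**Theorem 1.** *Let $C=16\max\{50,\lambda/L\}$.*

*(1) If $1\le K\le d$, then*
$$\big(C(K+1)^6\big)^{-2^K}\le \mathsf B(K,d)\le 2^{-2^K}.$$

*(2) If $K\ge d+2+r_d$, then $\mathsf B(K,d)=0$.*

*The upper bounds hold without smoothness. The lower bound holds even if the losses are restricted to be convex.*

The proof is in Sec. C.3. For example, five samples allow a bias of at most $2^{-32}G$ in any dimension.

The earlier guarantees that we know are polynomial or singly exponential. Angelopoulos [3, Corollary 5] bounds the same quantity at order $1/K$ for regularized empirical risk minimization, and uses it for distribution-free multigroup debiasing. Its online counterpart is gradient equilibrium [4]. For smooth strongly convex problems, constant step SGD converges geometrically to an invariant law with zero mean gradient [5], which yields a bias of $e^{-cK}$. Theorem 1 improves on this by a further exponential under weaker assumptions, and shows that the new rate is essentially optimal for $K\le d$.

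### A.3 Exact Stationarity and Its Price in Tails

We now drop constraint (1) and determine the lightest tails compatible with $b=0$.

**Theorem 2.** *For $K\ge d+1$, there is a $K$-shot rule such that, for every $G$-Lipschitz loss and every task,*
$$b=0\qquad\text{and}\qquad \mathbb P\Big(\|\widehat w-w^*\|>\frac{tG}{\lambda}\Big)\le\Big(\frac{16d}{t}\Big)^{K-d+1}\quad\text{for all }t>0.$$
*For $K=d+2$ it satisfies $\mathbb E\|\widehat w-w^*\|^2\le128d^2G^2/\lambda^2$.*

For the converse, fix a $K$-shot rule and define
$$\beta=\sup\frac{\|b\|}{G},\qquad \omega(R)=\sup\mathbb E\Big(\frac{\lambda\|\widehat w-w^*\|}{G}-R\Big)_+ . \tag{2}$$
Both suprema range over all convex, $G$-Lipschitz, $L$-smooth losses and all tasks.

**Theorem 3.** *For all $K,d\ge1$, every $K$-shot rule has the following two properties.*

*(1) If $\beta=0$, then $\liminf_{R\to\infty}R^{(K-d)_+}\,\omega(R)>0$.*

*(2) If $\omega(R)=0$ for some $R\ge\max\{1,\lambda/L\}$, then $\beta\ge(4R)^{-K}\big(2(K+1)^3\big)^{-K-2}$.*

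The proofs are in Secs. B.2 and C.2. A uniform tail bound $O(t^{-q})$ with $q>1$ implies $\omega(R)=O(R^{1-q})$. The two theorems therefore give an exact characterization:

> For $q>1$, a rule with zero bias and uniform tails $O(t^{-q})$ exists if and only if $K\ge d+q-1$.

For $K\le d$, even uniform integrability is incompatible with zero bias. Beyond that point, each further sample buys one power of tail decay. Part (2) shows that the doubly exponential rate also requires rare long steps, since a rule confined to a fixed ball has bias at least $e^{-O(K\log K)}$.

Theorem 2 uses a fixed number of i.i.d. samples. In contrast, exact multilevel debiasing [6] uses an unbounded random number. The truncated version of Asi et al. [7] targets a different quantity, $\mathbb E\widehat w-\operatorname{argmin}\Psi$. The closest use of determinants that we know is by Dereziński, Warmuth and Hsu [8], who make least squares unbiased by adding $d$ points from a non-i.i.d. volume sampling law. It is also known in other problems that removing bias can force moments to diverge [9, 10].

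### A.4 Statistical Justification: Removing the Bias Preserves Hypothesis Transfer

A small bias is useful only if the hypothesis is also accurate. We obtain both from SGD with increasing steps and a random stopping time. Fix integers $N,r\ge1$, let $n=N+r-1$, and set
$$P_k=(1-k/N)^2\quad(0\le k\le N-1),\qquad P_{N-1+s}=N^{-2}\,2^{1-s-2^s}\quad(0\le s\le r).$$
Starting at $w_0=w^*$, run
$$w_{k+1}=w_k-\eta_k\nabla\ell(w_k,z_{k+1}),\qquad \eta_k=\frac1\lambda\Big(\frac{P_k}{P_{k+1}}-1\Big),\qquad 0\le k<n.$$
Draw $\tau\in\{0,\dots,n\}$ independently of the data, with $\mathbb P(\tau\ge k)=P_k$.

The **stopped rule** returns $w_\tau$. The **completed rule**, defined for $r\ge r_d$, does the same when $\tau<n$. When $\tau=n$, it runs the rule of Theorem 2 with prior $w_n$ on $d+2$ further samples.

**Theorem 4.** *Let the loss be $G$-Lipschitz.*

*(1) Both rules satisfy constraint (1). The stopped rule has $\|b\|\le G\,2^{-2^r}$, and the completed rule has $b=0$.*

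*(2) If $\Psi$ is convex, then both rules satisfy, for every $u\in\mathbb R^d$,*
$$\mathbb E\mathcal L(\widehat w)-\mathcal L(u)\le\frac{5G^2}{\lambda N}+\frac\lambda2\|w^*-u\|^2 .$$

*(3) If the loss is convex, either rule can be warm-started with $N$ further samples so that its bias bound at most doubles and*
$$\mathbb E\Psi(\widehat w)-\min\Psi\le \frac{52G^2}{\lambda N}.$$

The proof is in Sec. B.3. Part (2) covers convex losses, and also $L$-smooth losses with $\lambda\ge L$. For $N$ proportional to $K$, taking $u$ to be the task optimum and averaging over tasks recovers Theorems 2 and 5 of [1] up to a constant factor.

The choice $N=\lceil\varepsilon K\rceil$, $0<\varepsilon<1$, gives bias at most $G\,2^{-2^{(1-\varepsilon)K}}$. For $K\ge2(d+1+r_d)$, the completed rule has zero bias and statistical error at most $10G^2/(\lambda K)$. By strong convexity, part (3) also gives mean squared distance $O(G^2/(\lambda^2N))$ from the population proximal point.

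Random stopping as a way to telescope a recursion is the geometrization idea of Lei and Jordan [11]. Here it is combined with a schedule that makes the chance of exhausting the samples doubly exponentially small. All upper bounds also cover nonsmooth convex losses, such as the hinge loss, if $\nabla\ell$ denotes a measurable choice of subgradient and $\nabla\mathcal L$ its mean.

## B Proof of The Upper Bounds

Replacing $\ell(w,z)$ by $\frac{\lambda}{G^2}\ell(w^*+\frac G\lambda w,z)$, we assume in Secs. B and C that $G=\lambda=1$ and $w^*=0$. Distances, gradients and risks are then measured in units of $G/\lambda$, $G$ and $G^2/\lambda$. The smoothness constant becomes $\bar L=L/\lambda$.

### B.1 Auxiliary Lemmas

Let $A,A'$ be $d\times d$ matrices of indeterminates. For a power series $f=\sum_\alpha f_\alpha a^\alpha$ in the entries of such matrices, put $|f|_*=\sum_\alpha|f_\alpha|(4d)^{-|\alpha|}$. For a matrix $F$ of power series, put $\|F\|_*=\max_i\sum_k|F_{ik}|_*$. These norms are submultiplicative, and deleting terms does not increase them.

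**Lemma 1.** *For each integer $h\ge1$, there are matrix polynomials $X(A,A')$ and $Y(A,A')$ of degree at most $d+h-1$ such that:*

*(i) $(I+A)X=(I+A')Y$;*

*(ii) in degrees below $h$, $X$ agrees with the series $(I+A)^{-1}$, and $Y$ agrees with $(I+A')^{-1}$;*

*(iii) $\|X\|_*\le4$ and $\|Y\|_*\le4$.*

*Proof.* Let $W$ consist of the terms of degree below $h$ in the series $(I+A')^{-1}/\det(I+A)$. Define
$$X=\operatorname{adj}(I+A)\,(I+A')\,W,\qquad Y=\det(I+A)\,W .$$
The degree bound is immediate. Property (i) follows from $(I+A)\operatorname{adj}(I+A)=\det(I+A)I$. Replacing $W$ by the full series changes only terms of degree at least $h$, which gives (ii).

We have $\|A\|_*=1/4$, so $\|(I+A)^{-1}\|_*\le4/3$, and likewise for $A'$. Since $\operatorname{tr}A^k$ is a sum of $d^k$ monomials of degree $k$, we have $|\operatorname{tr}A^k|_*=4^{-k}$. The identity $\det(I+A)^{\pm1}=\exp(\pm\operatorname{tr}\log(I+A))$ then gives
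$$|\det(I+A)^{\pm1}|_*\le\exp\Big(\sum_{k\ge1}\frac{4^{-k}}k\Big)=\frac43 .$$
Thus $W$ and $\operatorname{adj}(I+A)=\det(I+A)(I+A)^{-1}$ both have norm at most $16/9$. It follows that $\|X\|_*\le320/81<4$ and $\|Y\|_*\le64/27<4$. □

**Lemma 2.** *Let $V=\sum_{k<n}P_{k+1}\eta_k^2$. Then $P_n\le N^{-2}2^{-2^r}$, $V\le8$ and $V+P_n\le9/N$. Moreover, $\mathbb E\|w_\tau\|^2\le16$, and for every $u$,*
$$\mathbb E\big[w_\tau+\nabla\mathcal L(w_\tau)\mathbf 1_{\tau<n}\big]=0, \tag{3}$$
$$\mathbb E\Big[\tfrac12\|w_\tau-u\|^2+\langle\nabla\mathcal L(w_\tau),w_\tau-u\rangle\mathbf 1_{\tau<n}\Big]\le\tfrac12\|u\|^2+\tfrac V2. \tag{4}$$

*Proof.* The bound on $P_n$ follows from its definition. For $k\le N-2$, put $j=N-k-1\ge1$. Then
$$P_{k+1}\eta_k^2=\frac{(P_k-P_{k+1})^2}{P_{k+1}}=\frac{(2j+1)^2}{N^2j^2}\le\frac9{N^2}.$$
For $k=N-1+s$, the same term is at most $P_k^2/P_{k+1}=N^{-2}2^{2-s}$. Hence $V\le(9N-1)/N^2$, which implies both claims about $V$.

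Since $\tau$ is independent of the iterates, every continuous $\varphi$ satisfies
$$\mathbb E\varphi(w_\tau)=\varphi(0)+\sum_{k<n}P_{k+1}\,\mathbb E[\varphi(w_{k+1})-\varphi(w_k)].$$
Also $P_{k+1}\eta_k=\mathbb P(\tau=k)$, and $z_{k+1}$ is independent of $w_k$. Taking $\varphi(w)=w$ proves (3). Taking $\varphi(w)=\frac12\|w-u\|^2$ and using $\|\nabla\ell\|\le1$ proves (4).

Finally, let $\sigma^2=\mathbb E\|w_\tau\|^2$. At $u=0$, inequality (4) gives $\sigma^2\le2\sigma+8$, so $\sigma\le4$. □

### B.2 Proof of Theorem 2

*Proof.* We start from a fixed symmetric law and move mass between opposite points so as to cancel its bias. Let $h=K-d\ge1$, and for $j\ge0$ put
$$\rho_j=16d\,2^j,\qquad \pi_j=\frac{2^{-j(h+1)}}{8d}.$$
Let $\pi$ give mass $\pi_j$ to each of the $2d$ points $\pm\rho_je_i$. Level $j$ has mass $2^{-j(h+1)}/4$, and these masses sum to at most $1/3$. Put the remaining mass at $0$. The law $\pi$ is integrable and has mean zero.

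For a sample $z$, let $g(z)=\int\nabla\ell(w,z)\,\pi(dw)$. Let $A_j(z)$ be the matrix whose $i$-th column is
$$\frac{\nabla\ell(\rho_je_i,z)-\nabla\ell(-\rho_je_i,z)}{2\rho_j}.$$
Then $\|g(z)\|_\infty\le1$, and the entries of $A_j(z)$ are at most $1/\rho_j$ in absolute value. Denote the means under $T$ by $\bar g$ and $\bar A_j$.

**Step 1: a telescoping identity.** With $X,Y$ from Lemma 1, define the polynomials
$$C_0=X(A_0,A_1),\qquad C_j=X(A_j,A_{j+1})-Y(A_{j-1},A_j)\quad(j\ge1).$$
They have degree at most $K-1$, and $\|C_0\|_*\le4$. For $j\ge1$, we have $\|C_j\|_*\le8$, and (ii) shows that $C_j$ has no terms of degree below $h$.

Let $\bar C_j$ be the value of $C_j$ at the mean matrices. By (i),
$$\sum_{j=0}^J(I+\bar A_j)\bar C_j=(I+\bar A_J)X(\bar A_J,\bar A_{J+1})\longrightarrow I\qquad(J\to\infty), \tag{5}$$
because $\bar A_J\to0$ and $X(0,0)=I$.

**Step 2: unbiased coefficients.** Fix an order of the factors in every monomial of $C_j$, and evaluate the $s$-th factor at the sample $z_s$. This gives a matrix $\widehat C_j$ depending only on $z_1,\dots,z_{K-1}$. Put $c_j=\widehat C_j\,g(z_K)$. By independence, $\mathbb Ec_j=\bar C_j\bar g$.

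For $j\ge1$, every factor has absolute value at most $1/\rho_{j-1}=2^{-(j+1)}/(4d)$, and every monomial has at least $h$ factors. Therefore $\|c_j\|_\infty\le8\cdot2^{-(j+1)h}$. Also $\|c_0\|_\infty\le4$. For all $j\ge0$ we thus have
$$\|c_j\|_\infty\le4\cdot2^{-jh}=2\rho_j\pi_j. \tag{6}$$

**Step 3: the rule.** Given the data, draw $\widehat w$ according to
$$\mathbb P(\widehat w=\pm\rho_je_i\mid D_T)=\pi_j\mp\frac{c_{j,i}}{2\rho_j},$$
leaving the mass at $0$ unchanged. By (6), this is a probability law. It satisfies
$$\mathbb E[\widehat w+\nabla\mathcal L(\widehat w)\mid D_T]=\bar g-\sum_{j\ge0}(I+\bar A_j)c_j .$$
By (6), the series converges absolutely and uniformly in the data. Taking expectations and using (5) gives $b=\bar g-\bar g=0$.

The mass of each level is the same as under $\pi$. If $j$ is the first index with $\rho_j>t$, then
$$\mathbb P(\|\widehat w\|>t)\le\tfrac13\,2^{-j(h+1)}\le(16d/t)^{h+1}.$$
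For $h=2$, the second moment is $\sum_j\frac14 2^{-3j}\rho_j^2=128d^2$. □

### B.3 Proof of Theorem 4

*Proof.* Write $\widehat w=w_\tau+\xi$. Here $\xi=0$ unless the rule is completed and $\tau=n$. Since $2^{2^{r_d}}\ge128d^2$ and $P_n\le1/(4N^2)$, Theorem 2, Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\|\xi\|^2\le\frac1{N^2},\qquad \mathbb E\|\xi\|\le\frac{\sqrt{P_n}}N\le\frac1{2N}. \tag{7}$$

**Part (1).** Lemma 2 and (7) give $\mathbb E\|\widehat w\|^2\le(4+1)^2$. By (3),
$$b=P_n\,\mathbb E\big[\xi+\nabla\mathcal L(w_n+\xi)\mid\tau=n\big].$$
For the stopped rule this has norm at most $P_n\le2^{-2^r}$. For the completed rule it vanishes, by Theorem 2 applied conditionally on $w_n$.

**Part (2).** Convexity of $\Psi$ gives
$$\mathcal L(w)-\mathcal L(u)\le\langle\nabla\mathcal L(w),w-u\rangle+\tfrac12\|w-u\|^2 .$$
We use this on the event $\tau<n$. On the event $\tau=n$, we use $\mathcal L(w)-\mathcal L(u)\le\|w-u\|\le\frac12+\frac12\|w-u\|^2$. Then (4) yields
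$$\mathbb E\mathcal L(w_\tau)-\mathcal L(u)\le\frac{\|u\|^2+V+P_n}2\le\frac{\|u\|^2}2+\frac9{2N}.$$
By (7), adding $\xi$ costs at most $1/(2N)$.

**Part (3).** First consider either rule without a warm start. Convexity of $\mathcal L$ and (4) at $u=0$ give
$$\mathbb E\Psi(w_\tau)-\Psi(0)\le\frac V2+\mathbb E[\|w_\tau\|\mathbf 1_{\tau=n}]\le\frac9{2N}+4\sqrt{P_n}\le\frac{13}{2N}.$$
Moreover, $\Psi(w+\xi)-\Psi(w)\le\|\xi\|+\|w\|\|\xi\|+\frac12\|\xi\|^2$. At $w=w_\tau$, the right side has mean at most $5/N$ by (7). Hence
$$\mathbb E\Psi(\widehat w)\le\Psi(0)+12/N. \tag{8}$$

Now let $\bar w$ be the minibatch proximal update on $N$ separate samples $D$, so that $\|\bar w\|\le1$. For convex 1-Lipschitz losses, the standard stability bound states that $\mathbb E[\mathcal L(\bar w)-\mathcal L_D(\bar w)]\le4/N$; see [12, Corollary 13.6] or [1, Lemma 6]. Since $\bar w$ minimizes the empirical version of $\Psi$, it follows that $\mathbb E\Psi(\bar w)\le\min\Psi+4/N$.

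Run the rule with prior $\bar w$ on the convex 2-Lipschitz loss $\ell(w,z)+\langle\bar w,w\rangle$. Its regularized risk is
$$\mathcal L(w)+\langle\bar w,w\rangle+\tfrac12\|w-\bar w\|^2=\Psi(w)+\tfrac12\|\bar w\|^2 .$$
Conditionally on $\bar w$, its stationarity bias is therefore still the mean of $\nabla\Psi(\widehat w)$. Part (1) with $G=2$ gives the bias bound. Inequality (8), rescaled to $G=2$, gives $\mathbb E[\Psi(\widehat w)\mid\bar w]\le\Psi(\bar w)+48/N$. Averaging over $\bar w$ proves the claim. □

## C Proof of The Lower Bounds

### C.1 Auxiliary Lemmas

We use the classical fact that the mean of a $K$-sample statistic is a polynomial of degree at most $K$ in the sampling probabilities [13]. We show that small bias and light tails would force a term of degree $K+1$ into $\mathbb E\widehat w$. The term is propagated along a chain of features like the one in Nesterov's worst-case quadratic [14].

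Let $p=\min\{K,d\}$, $h=K-p$, $\kappa=2(K+1)^3$ and $Q=[0,1/(K+1)]^{p+1}$. Write $[\Theta]f$ for the coefficient of a monomial $\Theta$ in a polynomial $f$.

**Lemma 3.** *If $f(\theta_0,\dots,\theta_p)$ has degree at most $K+1$ and $\Theta$ has degree $t$, then $|[\Theta]f|\le\kappa^t\sup_Q|f|$.*

*Proof.* Markov's inequality states that a polynomial $\phi$ of degree at most $m$ satisfies $\sup|\phi'|\le(2m^2/l)\sup|\phi|$ on an interval of length $l$. So each partial derivative multiplies the supremum on $Q$ by at most $\kappa$. The coefficient is a $t$-fold partial derivative at $0$, divided by a positive integer. □

Define $i_0=0$ and $i_t=\max\{1,t-h\}$ for $1\le t\le K$. This sequence is $0,1,\dots,1,2,\dots,p$, with $1$ occurring $h+1$ times.

**Lemma 4.** *Fix a rule, with $\beta$ and $\omega$ as in (2). Let $R_1,\dots,R_p\ge\max\{1,1/\bar L\}$, and define $\alpha_0=1$ and $\alpha_t=\alpha_{t-1}/(4R_{i_t})$. If*
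$$\omega(R_{i_t})\le\frac{\alpha_{t-1}}{8\kappa^t}\qquad(1\le t\le K), \tag{9}$$
*then $\beta\ge\alpha_K/\kappa^{K+2}$.*

*Proof.* **Step 1: the tasks.** For $0\le i\le p$, let $x_i=(e_i-e_{i+1})/\sqrt2$, where $e_0$ and $e_{p+1}$ are read as zero. Then $\frac12\le\|x_i\|^2\le1$ and $\langle x_i,x_{i+1}\rangle=-\frac12$, while $\langle x_i,x_j\rangle=0$ for $|i-j|\ge2$.

Let $H_R$ be the Huber function with $H_R'(s)=\max\{-1,\min\{1,s/R\}\}$. On the sample space $\{\varnothing,0,\dots,p\}$, define
$$\ell(w,\varnothing)=0,\qquad \ell(w,0)=\langle x_0,w\rangle,\qquad \ell(w,i)=H_{R_i}(\langle x_i,w\rangle)\quad(i\ge1).$$
This loss is convex, 1-Lipschitz and $\bar L$-smooth. For $\theta\in Q$, the task $T_\theta$ gives mass $\theta_i$ to $i$ and the remaining mass to $\varnothing$.

Put $m=\mathbb E_\theta\widehat w$ and $y_0=1$. For $i\ge1$, put
$$y_i=\mathbb E_\theta H_{R_i}'(\langle x_i,\widehat w\rangle),\qquad \delta_i=\langle x_i,m\rangle-R_iy_i .$$
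For interior $\theta$ every dataset has positive probability, so $\widehat w$ is integrable given each dataset. Hence $m$, $y_i$ and $\delta_i$ are polynomials in $\theta$ of degree at most $K$. Since $|s-RH_R'(s)|=(|s|-R)_+$, we have $|\delta_i|\le\omega(R_i)$ on $Q$. The bias on $T_\theta$ is
$$b=m+\sum_{j=0}^p\theta_jy_jx_j. \tag{10}$$

**Step 2: propagating a coefficient.** Let $\Theta_t=\theta_{i_0}\cdots\theta_{i_{t-1}}$ and $a_t=[\Theta_t]y_{i_t}$, so that $a_0=1$. Fix $1\le t\le K$ and write $i=i_t$. By (10),
$$R_iy_i+\sum_j\langle x_i,x_j\rangle\,\theta_jy_j=\langle x_i,b\rangle-\delta_i .$$
We extract the coefficient of $\Theta_t$. An index $j$ can contribute to the sum only if $\langle x_i,x_j\rangle\ne0$ and $\theta_j$ divides $\Theta_t$. This requires $i_t-1\le j\le i_{t-1}$.

If $i_t=i_{t-1}+1$, only $j=i_{t-1}$ remains. Otherwise $i_t=i_{t-1}=1$ and $t\ge2$. The extra candidate $j=0$ then contributes nothing, because $\theta_0y_0=\theta_0$ has degree one. In both cases,
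$$R_{i_t}a_t+\langle x_{i_t},x_{i_{t-1}}\rangle a_{t-1}=[\Theta_t]\big(\langle x_{i_t},b\rangle-\delta_{i_t}\big).$$
Lemma 3 now gives
$$R_{i_t}|a_t|\ge\tfrac12|a_{t-1}|-\kappa^t\big(\beta+\omega(R_{i_t})\big). \tag{11}$$

Suppose that $\beta<\alpha_K/\kappa^{K+2}$. Since $\kappa\ge16$ and $\alpha_t$ decreases, we have $\kappa^t\beta\le\alpha_{t-1}/8$ for every $t\le K$. Induction using (9) and (11) gives $|a_t|\ge\alpha_t$ for all $t\le K$.

**Step 3: the degree obstruction.** Let $v=\sqrt2(e_1+\dots+e_p)$. Then $\langle v,x_0\rangle=-1$, $\langle v,x_p\rangle=1$, and $v$ is orthogonal to the other $x_j$. By (10),
$$\langle v,b\rangle=\langle v,m\rangle-\theta_0+\theta_py_p .$$
The monomial $\Theta_K\theta_p$ has degree $K+1$, so it occurs in neither of the first two terms on the right. Its coefficient is therefore $a_K$. By Lemma 3,
$$\alpha_K\le|a_K|\le\sqrt{2p}\,\kappa^{K+1}\beta\le\kappa^{K+2}\beta .$$
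This contradicts the assumption on $\beta$. □

### C.2 Proof of Theorem 3

*Proof.* For part (1), note that $h=(K-d)_+$, and suppose that $\liminf_{R\to\infty}R^h\omega(R)=0$. Choose $R_1\ge\max\{1,1/\bar L\}$ with
$$\omega(R_1)\le\frac{(4R_1)^{-h}}{8\kappa^{h+1}} .$$
For $t\le h+1$ we have $i_t=1$ and $\alpha_{t-1}=(4R_1)^{-(t-1)}$, so (9) holds for these $t$.

The function $\omega$ is nonincreasing, so our assumption also implies $\omega(R)\to0$. For each $t>h+1$, the number $\alpha_{t-1}$ depends only on scales chosen before $R_{i_t}$. We can therefore choose $R_2,\dots,R_p$ in turn, each large enough for (9). Lemma 4 gives $\beta>0$, which proves part (1).

For part (2), take every $R_i=R$. Then (9) holds and $\alpha_K=(4R)^{-K}$, so Lemma 4 gives the claim. □

### C.3 Proof of Theorem 1

*Proof.* Both upper bounds follow from Theorem 4(1) with $N=1$. The stopped rule with $r=K$ uses $K$ samples. The completed rule with $r=r_d$ uses $d+2+r_d$ samples.

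For the lower bound, let $K\le d$, so that $p=K$ and $i_t=t$. Since $(s-R)_+\le s^2/(4R)$, constraint (1) implies $\omega(R)\le25/(4R)$. Put $M=\max\{50,1/\bar L\}$ and choose recursively
$$R_t=M\kappa^t/\alpha_{t-1}.$$
Then (9) holds, and $\alpha_t=\alpha_{t-1}^2/(4M\kappa^t)$. Using $\sum_{t=1}^Kt\,2^{K-t}=2^{K+1}-K-2$, we obtain
$$\alpha_K=(4M)^{-(2^K-1)}\,\kappa^{-(2^{K+1}-K-2)} .$$
Lemma 4 gives
$$\beta\ge(4M\kappa^2)^{-2^K}=\big(16M(K+1)^6\big)^{-2^K},$$
which is the stated bound. □
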